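# A Short Proof of the Error Bound for Manifold-Adaptive Dimension Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The dimension of a manifold can be estimated from a sample by comparing the distances from a point to its $k$th and $\lceil k/2\rceil$th nearest neighbors. Farahmand, Szepesvári and Audibert (2007) gave an error bound for this estimate that does not involve the ambient dimension. We give a short proof of their result. Whatever the sampling density, the ratio of the masses of the two neighbor balls is distributed as a median of $k-1$ uniform variables, and one deterministic inequality converts the deviation of this median into the error of the estimate. The proof gives explicit constants and covers every confidence level. Read literally, the published statement needs three amendments, all implicit in its original proof. We show by counterexamples that none can be avoided.

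## 1. Introduction

Learning methods that exploit low-dimensional structure in data often take the intrinsic dimension as an input. Their advantage is lost if finding this dimension takes a sample that grows exponentially with the number of coordinates. Farahmand et al. (2007) showed that a simple nearest-neighbor estimate avoids this cost.

Their proof, the only one we know, compares each of two random radii with a population quantile. It uses four lemmas and two auxiliary propositions. These bound the bias at the quantiles, the size of the quantiles, the sensitivity of the estimate to the radii, and the fluctuations of the radii. The last step combines Bernstein's inequality with five estimates on how the mass of a ball varies with its radius.

We compare the two random balls with each other instead. The ratio of their masses has a law that depends only on $k$, and its tails can be bounded by counting subsets. This removes the population quantiles, the perturbation analysis and Bernstein's inequality. About the radii themselves, one crude upper bound is enough.

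The probabilistic ingredients are known. The property of uniform order statistics that we use is classical (Rényi, 1953), and Levina and Bickel (2005) applied it to dimension estimation within a Poisson approximation. Closest to our work, Benkő et al. (2022) derived a beta law for the present estimate when the density is locally uniform, and Denti et al. (2022) treated general distance ratios in a homogeneous Poisson model. Ong et al. (2026) condition on the $k$th distance and count the points in an inner ball and an outer shell, in order to prove the asymptotic consistency of a related estimate. Separating a distribution-free term from a bias term is familiar from the analysis of Hill's estimator (Boucheron and Thomas, 2015; Lederer et al., 2025). Our subset count is the textbook analysis of the median trick for randomized algorithms (see Jerrum et al., 1986, for the trick). What we add is Lemma 1 below, which turns these facts into a finite-sample bound for non-uniform distributions.

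## 2. Algorithm

Let $X_1,\dots,X_n$ be independent draws from a distribution on a $d$-dimensional manifold $M\subset\mathbb R^D$, where $d\ge1$. For $x\in M$ and $r>0$, define $F$ and $\eta$ through

$$F(x,r)=\mathbb P(\|X_1-x\|\le r)=\eta(x,r)\,r^d, \tag{1}$$

and let $\eta(x,0)$ be the limit as $r\downarrow0$. Fix an integer $k\ge3$ and put $m=\lceil k/2\rceil$. Write $\hat r^{(j)}$ for the $j$th smallest of the distances from $X_1$ to $X_2,\dots,X_n$. The estimate of Farahmand et al. (2007) is

$$\hat d(X_1)=\frac{\ln2}{\ln(\hat r^{(k)}/\hat r^{(m)})}. \tag{2}$$

We use $\wedge$ for minimum and $\vee$ for maximum. For $\delta\in(0,1)$ we write $\ell=\ln(4/\delta)$.

## 3. Main Results

We work under the regularity assumption of the original paper.

**Assumption 1.** *There are constants $r_0,B,B'>0$ such that, for all $x\in M$:*

- *(i) $\eta_{\min}=\inf_{y\in M}\eta(y,0)>0$;*
- *(ii) $\eta(x,\cdot)$ is differentiable on $(0,\infty)$ and has a right derivative at $0$;*
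- *(iii) $|\partial_r\eta(x,r)|\le B'\eta(x,r)$ for $0\le r<r_0$;*
- *(iv) $|\eta(x,r)-\eta(x,0)|\le B\eta(x,0)\,r$ for $0\le r<r_0$.*

As printed, Theorem 1 of Farahmand et al. (2007) says that if $n\ge ck2^d$, then with probability at least $1-\delta$,

$$|\hat d(X_1)-d|\le\mathbb E[C(X_1)]\,d\left(B\Big(\frac kn\Big)^{1/d}+\sqrt{\frac\ell k}\right). \tag{3}$$

Here $c$ is unspecified and, for universal constants $C'$ and $C''$,

$$C(x)=C'\Big(\eta_{\min}^{-1/d}\wedge\eta(x,0)^{-1/d}\big(\tfrac12+2^{1/d}\big)\Big)+C''. \tag{4}$$

The argument given there fixes the center $x$ and ends with the coefficient $C(x)$. Its conclusion is therefore (6) below, which we obtain from a bound valid for all $\delta$. Let

$$R=r_0\wedge\frac1{2B}\wedge\frac1{2B'}.$$

**Theorem 1.** *Let Assumption 1 hold, let $k\ge3$ and $\delta\in(0,1)$, and suppose that $n>4(k+\ell)/(\eta_{\min}R^d)$. Then with probability at least $1-\delta$,*

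$$|\hat d(X_1)-d|\le6e^{3\ell/k}\,d\left(4B\Big(\frac{4(k+\ell)}{n\,\eta(X_1,0)}\Big)^{1/d}+\sqrt{\frac{3\ell}k}\right). \tag{5}$$

*In particular, fix any number $a>0$, for instance $a=1$, and set*

$$C'=96(1+a)e^{3a},\qquad C''=11e^{3a},\qquad c=\frac{5(1+a)}{\eta_{\min}(2R)^d}.$$

*If $n\ge ck2^d$ and $\ell\le ak$, then with probability at least $1-\delta$,*

$$|\hat d(X_1)-d|\le C(X_1)\,d\left(B\Big(\frac kn\Big)^{1/d}+\sqrt{\frac{\ln(4/\delta)}k}\right). \tag{6}$$

The original proof needs both side conditions as well. Its Lemmas 1 and 4 require each ball of mass $k/n$ to have radius below $r_0\wedge\frac1{5B}\wedge\frac1{4B'}$. This forces $n\ge k/(1.2\,\eta_{\min}R^d)$, which is our condition for $a=1$ up to a universal factor. Its Lemma 4 also allows only relative deviations up to $1/(4(d+1))$, for which its upper-tail bound is never below $e^{-k/50}$. The case $a=1$ thus already contains every confidence level that the original argument reaches.

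If $\eta(\cdot,0)$ is constant, then (6) is exactly (3). In general, the right side of (3) bounds the expectation of the error restricted to the event (6). For a deterministic high-probability bound, one can replace $C(X_1)$ by $\bar C=C'\eta_{\min}^{-1/d}+C''$. This gives the guarantee for the rounded estimate $[\hat d(X_1)]$.

**Corollary 2.** *Let Assumption 1 hold and take $a=1$. If $n\ge ck2^d$ and $t=\frac1{2\bar Cd}-B(k/n)^{1/d}$ is positive, then*

$$\mathbb P\big([\hat d(X_1)]\ne d\big)\le4e^{-kt^2}.$$

The second part of Theorem 1 differs from the printed statement in three ways: $\ell/k$ is bounded, $c$ is given a value that depends on the distribution, and $C(X_1)$ replaces its mean. Each is necessary. Say that a bound *fails* if it is violated with probability greater than $\delta$.

**Proposition 3.** *Let $C',C''>0$ be arbitrary, and consider distributions that satisfy Assumption 1.*

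- *(a) For every distribution and every $k\ge3$, there is a $\delta$ for which (3) and (6) fail for all large $n$.*
- *(b) For every $c$, there is a distribution for which (3) and (6) fail for some $n,k,\delta$ with $n\ge ck2^d$ and $\ell\le k$.*
- *(c) There is a distribution for which, whatever $c$ is, (3) fails for some $n,k,\delta$ with $n\ge ck2^d$ and $\ell\le k$.*

The examples are in Appendix C. They play no part in the proof of Theorem 1.

## 4. Proofs

Condition on $X_1=x$ and omit $x$ from the notation. The other $n-1$ points remain independent with their original law. Since $F$ is continuous, $0<\hat r^{(m)}<\hat r^{(k)}$ almost surely. Define

$$V=\frac{F(\hat r^{(m)})}{F(\hat r^{(k)})},\qquad Z=|2V-1|.$$

Thus $Z$ measures how far the inner ball is from holding half the mass of the outer one. We need two lemmas, proved in Appendices A and B. The first is deterministic.

**Lemma 1.** *If $\hat r^{(k)}<R$, then*

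$$|\hat d-d|\le6d\,\frac{Z+4B\hat r^{(k)}}{1-Z^2}.$$

The second uses only the continuity of $F$.

**Lemma 2.** *The variable $V$ is distributed as the $m$th smallest of $k-1$ independent uniform variables on $[0,1]$. For $0<u<1$,*

$$\mathbb P(Z\ge u)\le2(1-u^2)^{k/3}.$$

*Proof of Theorem 1.* Let $\rho=\big(4(k+\ell)/(n\eta(0))\big)^{1/d}$. By hypothesis $\rho<R$, so (iv) gives $q:=F(\rho)\ge\eta(0)\rho^d/2=2(k+\ell)/n$. Let $N$ count the points among $X_2,\dots,X_n$ within distance $\rho$ of $x$. By Markov's inequality,

$$\mathbb P(\hat r^{(k)}>\rho)=\mathbb P(N\le k-1)\le2^{k-1}\,\mathbb E[2^{-N}]=2^{k-1}\big(1-\tfrac q2\big)^{n-1}\le2^ke^{-nq/2}\le\frac\delta4. \tag{7}$$

Next choose $u\in(0,1)$ with $1-u^2=e^{-3\ell/k}$. Then $u\le\sqrt{3\ell/k}$, and Lemma 2 gives $\mathbb P(Z\ge u)\le\delta/2$. So with probability at least $1-\delta$ we have both $\hat r^{(k)}\le\rho$ and $Z<u$, and Lemma 1 yields

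$$|\hat d-d|\le6e^{3\ell/k}\,d\big(4B\rho+\sqrt{3\ell/k}\big).$$

As this holds for every $x$, (5) follows.

If $\ell\le ak$, then $n\ge ck2^d$ implies the hypothesis on $n$, and $\rho\le4(1+a)\eta(0)^{-1/d}(k/n)^{1/d}$. Since $\eta(0)^{-1/d}$ is at most the minimum in (4), and $6\sqrt3<11$, we obtain (6), with strict inequality. □

For Corollary 2, take $\delta=4e^{-kt^2}$, which we may assume is below $1$. Then $\ell=kt^2\le k$, and the strict form of (6) gives $|\hat d-d|<1/2$ with probability at least $1-\delta$.

## 5. Conclusions

The error of the estimate (2) is controlled by the deviation of a uniform sample median and by the variation of $\eta$ over one ball. The first does not depend on the sampling distribution, and the second needs only an upper bound on the radius of the ball. Together they give the finite-sample bound of Farahmand et al. (2007) with explicit constants. We have treated the local estimate, which is the subject of their main theorem. Their averaging and voting schemes involve dependence between overlapping neighborhoods, which we have not considered.

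## A. Proof of Lemma 1

We use the elementary inequalities

$$\frac{|y-z|}{y\vee z}\le\Big|\ln\frac yz\Big|\le\frac{|y-z|}{y\wedge z}\qquad(y,z>0). \tag{8}$$

Put $r=\hat r^{(k)}$, $s=\hat r^{(m)}$, $L=\ln(r/s)$ and $\Delta=\ln(\eta(r)/\eta(s))$. By (1), $\ln(1/V)=dL+\Delta$. Since $\hat d=(\ln2)/L$,

$$\hat d-d=\frac{\ln(2V)+\Delta}L. \tag{9}$$

For the denominator, (iii) and (8) give $|\Delta|\le B'(r-s)\le B'rL\le L/2$. Hence

$$\tfrac12dL\le\ln(1/V)\le\tfrac32dL. \tag{10}$$

In particular $V<1$, and $1/L\le3d/(2(1-V))$ by (8).

For the numerator, (iv) shows that $\eta(r)$ and $\eta(s)$ are at least $\eta(0)/2$ and differ by at most $2B\eta(0)r$. So (8) gives $|\Delta|\le4Br$. It also gives $|\ln(2V)|\le Z/V$. Substituting in (9),

$$|\hat d-d|\le\frac{3d}2\cdot\frac{Z+4Br}{V(1-V)}.$$

The lemma follows because $4V(1-V)=1-Z^2$. □

## B. Proof of Lemma 2

Since $F$ is continuous, the variables $F(\|X_i-x\|)$, $2\le i\le n$, are independent and uniform on $[0,1]$. Their order statistics are $U_j=F(\hat r^{(j)})$. The joint density of $U_1,\dots,U_k$ on $\{0<u_1<\dots<u_k<1\}$ is proportional to $(1-u_k)^{n-1-k}$, which depends on $u_k$ alone. Given $U_k$, the ratios $U_1/U_k,\dots,U_{k-1}/U_k$ are therefore distributed as a sorted sample of $k-1$ independent uniform variables. The $m$th ratio is $V$.

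Let $p=(1-u)/2$. If $Z\ge u$, then at least $m$ points of this sample lie in $[0,p]$, or at least $k-m$ lie in $[1-p,1]$. Both $m$ and $k-m$ are at least $(k-1)/2$. Since $p<1-p$, each of the two events has probability at most

$$\sum_{j\ge(k-1)/2}\binom{k-1}jp^j(1-p)^{k-1-j}\le2^{k-1}\big(p(1-p)\big)^{(k-1)/2}=(1-u^2)^{(k-1)/2}.$$

Finally, $(k-1)/2\ge k/3$ for $k\ge3$. □

## C. Proof of Proposition 3

**Part (a).** Let $\delta\le2^{-k}$ and $h=\delta^{1/k}\le1/2$, and let $n$ satisfy the first hypothesis of Theorem 1. By Lemma 2, $\mathbb P(V>1-h)\ge h^{k-1}\ge2\delta$. By (7), the event that $V>1-h$ and $\hat r^{(k)}<R$ has probability greater than $\delta$. On this event $\ln(1/V)<2h$, so (10) gives

$$\hat d>\frac{d\ln2}{4h}>\frac d6\,\delta^{-1/k}.$$

This grows exponentially in $\ell/k$, whereas the right sides of (3) and (6) are at most $\bar Cd(B+\sqrt{\ell/k})$. Both bounds therefore fail when $\delta$ is small enough.

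**A family of distributions.** Let $S$ be the unit sphere of $\mathbb R^4$, so that $d=3$, and fix $z\in S$. Let $\nu$ have density $f(y)=\gamma(1+\|y-z\|)$ on $S$, where $\gamma$ is the normalizing constant. Give weight $\epsilon\in(0,1)$ to $\nu$, and weight $1-\epsilon$ to its translate by a vector of length $T\ge5$.

We check Assumption 1. For $x\in S$ and $r\le1$, polar coordinates give

$$r^{-3}\,\nu\{y:\|y-x\|\le r\}=\int_0^1t^2g_x(rt)\,dt,\qquad g_x(s)=4\pi\sqrt{1-s^2/4}\;A_x(s).$$

Here $A_x(s)$ is the mean of $f\big((1-s^2/2)x+s\sqrt{1-s^2/4}\,v\big)$ over unit vectors $v\perp x$. The function $f$ is at least $\gamma$, is Lipschitz, and has one-sided directional derivatives everywhere. So on $[0,1]$ the integral is bounded away from zero and Lipschitz in $r$, uniformly in $x$, and it has a right derivative at $0$.

For any $r>0$, a ball centered on $M$ meets each sphere in a cap, possibly empty or full, whose bounding hyperplane moves smoothly with $r$. Every one-dimensional projection of $\nu$ has a continuous density on $\mathbb R$, namely a continuous function times $\sqrt{(1-t^2)\vee0}$. Hence $F(x,\cdot)$ is differentiable on $(0,\infty)$.

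Assumption 1 therefore holds with $r_0=1/2$. The weights cancel in (iii) and (iv), so $B$ and $B'$ can be chosen independently of $\epsilon$ and $T$. With $\beta=4\pi\gamma/3$, we have $\eta(x,0)\ge\epsilon\beta$ on $S$ and $\eta(x,0)\ge(1-\epsilon)\beta$ on the translate. Thus

$$\mathbb E[C(X_1)]\le2C'\beta^{-1/3}\big(\epsilon^{2/3}+(1-\epsilon)^{2/3}\big)+C''\le K:=4C'\beta^{-1/3}+C''. \tag{11}$$

**Part (b).** Take an integer $j\ge2\vee8c$, and set $\epsilon=1/(4j)$ and $\delta=\epsilon/2$. Choose $k\ge3\vee\ell$ and $n=jk$. Given $X_1\in S$, the number of other points on $S$ has mean below $k/4$. By Markov's inequality, it is below $k/2$ with probability greater than $1/2$.

So with probability greater than $\delta$, both $\hat r^{(m)}$ and $\hat r^{(k)}$ lie in $[T-2,T+2]$, and then $\hat d\ge\ln2/\ln\frac{T+2}{T-2}$. This tends to infinity with $T$, while the right sides of (3) and (6) stay bounded.

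**Part (c).** Take $T=5$. For $x\in S$, the function $F(x,\cdot)$ increases strictly from $0$ to $\epsilon$ on $[0,2]$. For $0<p<\epsilon$, define $r_p(x)$ by $F(x,r_p(x))=p$, and put

$$d_p(x)=\frac{\ln2}{\ln(r_p(x)/r_{p/2}(x))}.$$

By the triangle inequality $r_p$ is $1$-Lipschitz in $x$, so $d_p$ is continuous on $S$.

At the point $z$ we have $A_z(s)=\gamma(1+s)$, and hence $\eta(z,r)=\epsilon\beta\big(1+\frac34r+O(r^2)\big)$. Apply the identity (9) to the radii $r_p(z)$ and $r_{p/2}(z)$, for which $V=1/2$. As $p\to0$,

$$r_p(z)\sim\Big(\frac p{\epsilon\beta}\Big)^{1/3},\qquad L\to\frac{\ln2}3,\qquad\Delta\sim\tfrac34\big(1-2^{-1/3}\big)r_p(z).$$

So $d_p(z)-3\sim\kappa(p/\epsilon)^{1/3}$, where $\kappa>0$ does not depend on $\epsilon$. Fix $\epsilon$ so small that $\kappa\epsilon^{-1/3}>3KB$. This fixes the distribution.

Given $c$, choose an integer $j\ge8c$ so large that $p=1/j$ is below $\epsilon$ and

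$$d_p(x)-3>3KBp^{1/3} \tag{12}$$

holds at $x=z$. By continuity, (12) holds on a neighborhood $G$ of $z$ in $S$. Set $\delta=\mathbb P(X_1\in G)/2$ and $n=jk$, and let $k\to\infty$.

Given $X_1=x\in G$, the law of large numbers gives $\hat r^{(k)}\to r_p(x)$ and $\hat r^{(m)}\to r_{p/2}(x)$, so $\hat d\to d_p(x)$ almost surely. By (11), the right side of (3) tends to a limit no larger than $3KBp^{1/3}$. By (12) and Fatou's lemma, the probability that (3) is violated has lower limit at least $\mathbb P(X_1\in G)=2\delta$. Hence (3) fails for all large $k$, and for such $k$ we also have $\ell\le k$. □
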